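\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\kl}{\operatorname{kl}}

\title{Minimax-Regret Policy Learning\\ under Budget and Coverage Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the minimax regret of allocating a treatment among $n$ units under a budget and a coverage floor, or under any $m$ linear constraints, when each effect is learned from the unit's own data. For bounded effects and general experiments, it equals a shadow-price formula built from one-unit testing problems, up to $O(\sqrt{mn\log n})$. For Gaussian estimates with standard errors $\sigma_i$, the formula is the maximum of $\sum_i\sigma_iH(p_i)$ over feasible allocations $p$, with $H$ explicit. The error is then only $O(m\max_i\sigma_i\log^{3/2}n)$, while the regret typically grows linearly in $n$. A single linear program attains this value, once each estimate is shifted by a predetermined multiple of its standard error. The plug-in allocation is not minimax: its worst-case regret can be 70\% larger. The characterization extends to unknown costs when a small pilot is available.
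\end{abstract}

\section{Introduction}

An agency that funds a program rarely knows where the program works. It has an estimate for each site or demographic group, and some estimates are much more precise than others. It also has a fixed sum to spend and a mandate to reach a minimum number of recipients.

Consider a ministry choosing which schools will receive tutoring. If the effects $\tau_i$ and costs $c_i$ were known, the choice would be a knapsack problem with a cardinality constraint. Cerulli (2026) shows that this problem is essentially solved by the affine rule that treats unit $i$ when $\tau_i\ge\lambda c_i-\nu$, where $\lambda$ and $\nu$ price the budget and the coverage floor. The linear programming (LP) relaxation loses only $O(1)$ in total welfare. His algorithms apply this solution to estimated effects.

These guarantees concern estimated welfare, whereas the ministry cares about true welfare. With a bounded amount of evidence per school, the loss from estimation error is of order $n$, far above the integrality gap. This raises two questions. How much of that loss is unavoidable? And which feasible rule avoids the rest?

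We answer both under the minimax-regret criterion. Without constraints, the problem splits into one decision per unit (Stoye, 2009). A budget or a floor destroys this separation, because the evidence on one unit changes what can be done for all the others. We show that a form of separation survives, with \emph{two} sets of shadow prices. One belongs to the planner, and the other to the fully informed oracle against whom she is judged.

The paper has three main results. First, for bounded effects and general independent experiments, Theorem~\ref{thm:general} expresses the minimax regret through one-unit problems, up to $O(\sqrt{mn\log n})$. The constraints hold for every realization of the data. No margin or Slater condition is needed, and no two units need be alike.

Second, for Gaussian estimates with standard errors $\sigma_i\le\bar\sigma$ and feasible set $\PP$, Theorem~\ref{thm:gauss} gives
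\[
\text{minimax regret}=\max_{p\in\PP}\sum_{i=1}^n\sigma_iH(p_i)+O\big(m\bar\sigma\log^{3/2}n\big),
\]
where $H$ is an explicit concave function and the implied constant is absolute. The rule that attains this value solves one LP after seeing the data. When units are identical and one in thirty can be funded, it requires significance at about the one-sided 5\% level. In that case the plug-in optimum has a worst-case regret at least $1.7$ times as large, for large $n$.

Third, Theorem~\ref{thm:cost} determines the per-capita minimax regret when costs are also unknown and a vanishing fraction of units can be piloted.

Section 2 reviews earlier work and Section 3 states the problem. Sections 4, 5 and 6 prove the three theorems. Section 7 concludes, and the Appendix gives numerical values.

\section{Related Literature}

The minimax-regret analysis of treatment choice begins with Manski (2004). Sharp solutions are known for a single binary decision (Hirano and Porter, 2009; Stoye, 2009; Tetenov, 2012; Yata, 2021). Stoye (2009) extends his to many covariate cells when no constraint links them. Guggenberger and Huang (2025) approximate other cases numerically. Our one-unit quantities are the Type I and Type II regrets of Tetenov (2012), and the function $g$ of Section 5 appears in his Gaussian analysis.

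A second line of work introduces resource constraints. Bhattacharya and Dupas (2012) develop inference for the budget-constrained threshold rule. Kitagawa and Tetenov (2018) bound regret up to constant factors. Sun (2026) shows that uniform feasibility and efficiency can conflict when costs are estimated. Sunada and Izumi (2025) obtain average-risk optimality under capacity constraints in a local asymptotic framework. Cerulli (2026) adds the coverage floor and studies computation. Constrained selection is also understood in two extreme cases: fully symmetric problems, where the largest observations should be chosen (Bahadur and Goodman, 1952), and problems with no data (Mastin, Jaillet and Chin, 2015).

The closest model is that of Gupta and Rusmevichientong (2021), who study linear programs with many noisy objective coefficients. They show that the full-information optimum is unattainable and therefore compete with the best rule in a class. The compound-decision literature uses similar restricted or Bayesian benchmarks (Gu and Koenker, 2023; Chen et al., 2025; Moon, 2025). Chernozhukov et al.\ (2025) derive standard-error penalties from a preference for reliable welfare guarantees.

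Our results differ from this work in three respects.
\begin{itemize}
\item The benchmark is the full-information optimum, and we find the unavoidable loss including its leading constant. To our knowledge this was not known even for a single budget constraint with heterogeneous units.
\item The bounds are non-asymptotic. With known costs they are uniform over all constraint systems.
\item The standard-error corrections follow from ordinary regret and have no tuning parameter.
\end{itemize}
Earlier sources of proof techniques are credited where we use them.

\section{The constrained minimax-regret problem}

\subsection{Evidence, policies and regret}

There are $n\ge2$ units. Unit $i$ has an unknown state $\omega_i\in\Omega_i$, which determines its treatment effect $\tau_i=\tau_i(\omega_i)$ and the law of its data $X_i$.

\begin{assumption}[Separate evidence]\label{ass:sep}
The state space is $\Omega_1\times\dots\times\Omega_n$. In each state, $X_1,\dots,X_n$ are independent. For each $i$, the possible laws of $X_i$ are dominated by a $\sigma$-finite measure.
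\end{assumption}

We maintain this assumption throughout. It allows unequal sample sizes, missing outcomes and partial identification.

Let $A$ be a known $m\times n$ matrix with columns $a_i$, where $m\ge1$. The feasible set is
\[
\PP=\{z\in[0,1]^n:Az\le b\},
\]
assumed nonempty. A price vector $y\in\mathbb R^m_+$ charges unit $i$ the amount $\theta_i(y)=a_i\cdot y$. A budget $B$ and a coverage floor $K$ correspond to
\begin{equation}\label{eq:bc}
a_i=(c_i,-1),\qquad b=(B,-K),\qquad \theta_i(\lambda,\nu)=\lambda c_i-\nu .
\end{equation}
Further rows can encode group quotas or additional budgets.

\begin{definition}[Minimax regret]
A rule $\pi$ is a measurable, possibly randomized, map from $(X_1,\dots,X_n)$ to $\PP$. With $\OPT(\tau)=\max_{z\in\PP}\tau\cdot z$, the minimax regret is
\[
R_n=\inf_\pi\sup_\omega\big\{\OPT(\tau)-\E_\omega[\tau\cdot\pi]\big\}.
\]
\end{definition}

\subsection{Standard tools and indivisible units}

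The letter $C$ denotes an absolute constant that may change from line to line. We use four standard facts.

\begin{enumerate}
\item[(F1)] \emph{LP duality.} We have $\OPT(\tau)=\min_{y\ge0}\Lambda_\tau(y)$, where
\[
\Lambda_\tau(y)=y\cdot b+\sum_i(\tau_i-\theta_i(y))^+ .
\]
Any optimal pair $(z,y)$ has $y\cdot(b-Az)=0$, with $z_i=1$ if $\tau_i>\theta_i(y)$ and $z_i=0$ if $\tau_i<\theta_i(y)$. A vertex of $\PP$ has at most $m$ fractional coordinates. The same holds for equality constraints, with $y\in\mathbb R^m$.
\item[(F2)] \emph{Sign patterns.} The signs of $N$ affine functions on $\mathbb R^m$ take at most $(2N+1)^m$ values in $\{-,0,+\}^N$.
\item[(F3)] \emph{Maximal inequality.} Take $N$ sums, each of $n$ independent centered terms whose ranges have length at most $r$. Their maximum has mean at most $r\sqrt{n\log(N)/2}$.
\item[(F4)] \emph{Minimax theorem} (Fan, 1953). Let $U,V$ be convex, with $U$ compact. If $f:U\times V\to\mathbb R$ is convex and lower semicontinuous in $u$ and concave in $v$, then $\min_u\sup_vf=\sup_v\min_uf$.
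\end{enumerate}

The next lemma shows that fractional allocations are harmless. It is the rounding argument behind the integrality gap in Cerulli (2026); see also Caprara et al.\ (2000).

\begin{lemma}[Indivisible units]\label{lem:round}
In case \eqref{eq:bc}, let $c_i>0$, let $K$ be an integer, and let $|\tau_i|\le V$. Restricting both the planner and the oracle to $\PP\cap\{0,1\}^n$ changes the minimax regret by at most $2V$.
\end{lemma}

\begin{proof}
If a vertex has one fractional coordinate, round it down. If it has two, both constraints are tight, so the two sum to one; treat only the cheaper unit. Either operation preserves feasibility and changes welfare by at most $2V$. Every point of $\PP$ is a lottery over vertices. Hence the restriction costs the planner at most $2V$ and the oracle at most $2V$.
\end{proof}

\section{Lagrangian characterization of minimax regret}

Suppose unit $i$ could be treated in isolation at price $\theta$. A \emph{test} $\delta$ maps $X_i$ to a treatment probability. Its worst losses from withholding and from giving treatment are
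\[
\alpha_i(\delta,\theta)=\sup_{\omega_i}\,(\tau_i-\theta)(1-\E_{\omega_i}\delta),\qquad
\beta_i(\delta,\theta)=\sup_{\omega_i}\,(\theta-\tau_i)\,\E_{\omega_i}\delta .
\]
For $p\in[0,1]$ let
\[
h_i(p,\theta)=\inf_\delta\big\{p\,\alpha_i(\delta,\theta)+(1-p)\,\beta_i(\delta,\theta)\big\},
\]
and define
\begin{equation}\label{eq:D}
D_n=\sup_{y\ge0}\ \sup_{p\in\PP}\Big\{\sum_{i=1}^nh_i\big(p_i,\theta_i(y)\big)-y\cdot(b-Ap)\Big\}.
\end{equation}
Here $y$ is the planner's price vector, and $p_i$ is the probability that the oracle treats unit $i$. The multipliers of the constraint $p\in\PP$ are the oracle's prices.

\begin{theorem}[Minimax regret for general experiments]\label{thm:general}
If $|\tau_i|\le1$ in every state, then
\[
|R_n-D_n|\le C\sqrt{mn\log n}.
\]
\end{theorem}

\begin{proof}
Steps 1--3 prove the upper bound and Steps 4--5 the lower bound. Write $L(z,y)=\tau\cdot z+y\cdot(b-Az)$.

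\medskip\noindent\textit{Step 1: Tests at a fixed price.}
Fix $y\ge0$ and write $\theta_i=\theta_i(y)$. The function
\[
F(\delta,p)=\sum_i\big[p_i\alpha_i(\delta_i,\theta_i)+(1-p_i)\beta_i(\delta_i,\theta_i)\big]-y\cdot(b-Ap)
\]
is convex in $\delta=(\delta_i)$ and affine in $p$. By (F4) there are tests $\delta^y$ with $\max_{p\in\PP}F(\delta^y,p)\le D_n+1$. We take $\delta_i^y\equiv0$ if $\theta_i\ge1$ and $\delta_i^y\equiv1$ if $\theta_i\le-1$, since these choices minimize both $\alpha_i$ and $\beta_i$.

Put $z^y=(\delta_i^y(X_i))_i$. Fix a state, let $p$ attain $\OPT(\tau)$, and let $q=\E z^y$. Then
\[
\OPT(\tau)-\E L(z^y,y)=\sum_i(\tau_i-\theta_i)(p_i-q_i)-y\cdot(b-Ap).
\]
The $i$th summand equals $p_i(\tau_i-\theta_i)(1-q_i)+(1-p_i)(\theta_i-\tau_i)q_i$. Therefore
\begin{equation}\label{eq:fixedprice}
\E L(z^y,y)\ge\OPT(\tau)-D_n-1 .
\end{equation}

\medskip\noindent\textit{Step 2: Finitely many prices suffice.}
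Partition $\mathbb R^m_+$ by the signs of $\theta_i(y)-j/n$, for all $i$ and all integers $|j|\le n$. By (F2) there are at most $n^{Cm}$ classes. Within a class, the sets $I_-=\{i:\theta_i\le-1\}$ and $I_0=\{i:|\theta_i|<1\}$ are constant, and $\theta_i$ varies by at most $1/n$ for $i\in I_0$.

Let $e(y)=y\cdot b-\sum_{i\in I_-}\theta_i(y)$. For any $p\in\PP$ we have $y\cdot b\ge\sum_i\theta_i(y)p_i$, so $e(y)\ge-n$. In each class $s$, choose $y_s$ with $e(y_s)$ within $1$ of the infimum of $e$ on the class, and write $z^s=z^{y_s}$. For every $y$ in class $s$ and all data,
\begin{equation}\label{eq:class}
y\cdot(b-Az^s)=e(y)-\sum_{i\in I_0}\theta_i(y)z^s_i\ \ge\ y_s\cdot(b-Az^s)-2 .
\end{equation}

\medskip\noindent\textit{Step 3: Clearing the constraints.}
We mix over prices, a device related to the minimax construction of Foster and Hart (2021). Given the data, consider the LP over probability vectors $w$
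\[
\min_w\ \sum_sw_s\,y_s\cdot(b-Az^s)\qquad\text{s.t.}\qquad\sum_sw_sAz^s\le b .
\]
Its dual is $\sup_{y\ge0}\min_s(y_s-y)\cdot(b-Az^s)$, which is at most $2$ by \eqref{eq:class}. The dual is thus feasible and bounded, so the LP is feasible with value at most $2$. Let $w$ be its solution of least norm, and set $\pi=\sum_sw_sz^s\in\PP$. This rule depends only on the data, and
\[
\tau\cdot\pi\ge\sum_sw_sL(z^s,y_s)-2\ge\min_sL(z^s,y_s)-2 .
\]
In $L(z^s,y_s)=y_s\cdot b+\sum_i(\tau_i-\theta_i(y_s))z_i^s$, only the terms in $I_0$ are random. They are independent, with ranges of length at most $2$. By \eqref{eq:fixedprice} and (F3), the regret of $\pi$ is at most $D_n+C\sqrt{mn\log n}$.

\medskip\noindent\textit{Step 4: A product prior.}
Fix $y\ge0$, $p\in\PP$ and $\varepsilon>0$, and write $\theta_i=\theta_i(y)$. Draw $S_i\sim\mathrm{Bernoulli}(p_i)$, and then draw $\omega_i$ from a finitely supported law $G_i^{S_i}$. For a test $\delta$, the supremum of $\E[(\tau_i-\theta_i)(S_i-\delta(X_i))]$ over $(G_i^0,G_i^1)$ is $p_i\alpha_i+(1-p_i)\beta_i$. By domination, the tests form a weak-$*$ compact convex set on which this expectation is continuous. So (F4) gives a pair $(G_i^0,G_i^1)$ with
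\[
\E[(\tau_i-\theta_i)(S_i-\delta(X_i))]\ge h_i(p_i,\theta_i)-\varepsilon\quad\text{for every test }\delta .
\]
Use these priors independently across units. For unit $i$, the other units' data are then independent randomization, so the same bound applies to the coordinate $\pi_i$ of any rule. Summing and using $\theta\cdot\pi\le y\cdot b$,
\begin{equation}\label{eq:lowerS}
\E[\tau\cdot(S-\pi)]\ge\sum_ih_i(p_i,\theta_i)-y\cdot(b-Ap)-n\varepsilon .
\end{equation}

\medskip\noindent\textit{Step 5: The oracle nearly earns $\tau\cdot S$.}
For each $v\ge0$,
\[
\E\Lambda_\tau(v)\ge v\cdot b+\sum_i\E[(\tau_i-\theta_i(v))S_i]\ge\E[\tau\cdot S].
\]
Moreover,
\[
\E\Lambda_\tau(v)-\Lambda_\tau(v)=\int_{-1}^1\ \sum_{i:\,\theta_i(v)\le u}\big(\Pr(\tau_i>u)-\mathbf 1\{\tau_i>u\}\big)\,du .
\]
For each $u$, at most $(2n+1)^m$ index sets occur as $v$ varies. By (F3), the supremum over $v$ of this difference has mean at most $C\sqrt{mn\log n}$. So (F1) gives $\E\,\OPT(\tau)\ge\E[\tau\cdot S]-C\sqrt{mn\log n}$. Combine this with \eqref{eq:lowerS}, let $\varepsilon\to0$, and optimize over $y$ and $p$.
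\end{proof}

\begin{remark}[The order $\sqrt n$ is needed]
Let $n$ be even and $\tau_i\in\{-1,1\}$. Let $X_i=\tau_i$ with probability $3/4$ and $X_i=-\tau_i$ otherwise, and require exactly $n/2$ treatments. Following the signal, or using a constant test if $|\theta|\ge1$, shows that $h_i(1/2,\theta)\le1/4$. By concavity in $p$, $D_n\le n/4$.

Now draw $\tau$ uniformly among sign vectors with sum zero, so that $\OPT=n/2$. Let $N_+$ count the positive signals and let $\Sigma_+$ be the total effect of those units. The Bayes rule gives them priority, and by symmetry earns $\E[\Sigma_+/(1+|2N_+/n-1|)]$. Since $\E\Sigma_+=n/4$, the central limit theorem bounds this by $n/4-c\sqrt n$ for some $c>0$ and large $n$. Hence $R_n\ge D_n+c\sqrt n$.
\end{remark}

\section{A closed-form solution for Gaussian estimates}

In this section $X_i\sim N(\tau_i,\sigma_i^2)$, with $\sigma_i>0$ known and $\tau\in\mathbb R^n$ unrestricted. Put $\bar\sigma=\max_i\sigma_i$ and $T=\sqrt{2\log n}$. The formula now becomes explicit, and the error falls from $\sqrt n$ to a power of $\log n$. Both bounds need new arguments, because concentration inequalities lose $\sqrt n$.

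\subsection{The one-unit problem}

With $\Phi$ and $\phi$ the standard normal distribution function and density, define
\[
g(t)=\max_{u\ge0}u\,\Phi(t-u),\qquad \psi(t)=g(t)-g(-t),
\]
\[
H(p)=\inf_{t\in\mathbb R}\big\{p\,g(t)+(1-p)\,g(-t)\big\}.
\]
The function $H$ is concave, continuous and symmetric about $1/2$. It vanishes at $0$ and $1$, and $H(1/2)=g(0)\approx0.170$. The function $\psi$ is an odd increasing bijection of $\mathbb R$. The bound $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$ gives $g(-T)\le1/n$.

\begin{lemma}[Two-point priors]\label{lem:two}
For $p\in(0,1)$ the infimum defining $H(p)$ is attained at a unique $t=t(p)$. There are $\mu_0<0<\mu_1$ with the following properties, where $W\mid S\sim N(\mu_S,1)$, $\delta^\circ=\mathbf 1\{W>t\}$ and $d=\mu_1-\mu_0$.
\begin{enumerate}
\item[(a)] $\E[\mu_S(S-\delta^\circ)\mid S]=g(-t)+\psi(t)S$.
\item[(b)] If $S\sim\mathrm{Bernoulli}(p)$, then $\delta^\circ=\mathbf 1\{\E[\mu_S\mid W]>0\}$.
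\item[(c)] $d\ge\max\{1/2,|\psi(t)|\}$. If $1/n\le p\le1-1/n$, then $d\le C\sqrt{\log n}$.
\end{enumerate}
If instead $\min(p,1-p)<1/n$, then $H(p)\le(T+2)/n$.
\end{lemma}

\begin{proof}
The ratio $M(x)=\Phi(x)/\phi(x)=\int_0^\infty e^{xs-s^2/2}ds$ is increasing. The maximizer $u(t)$ in the definition of $g$ is the unique solution of $u=M(t-u)$. Thus $x(t)=t-u(t)$ solves $x+M(x)=t$, and both $x(t)$ and $u(t)$ increase in $t$. Since $M(-1/2)>1/2$ and $M(-1)<1$, we have $1/2<u(0)<1$. It follows that $u(t)\le t^++1$. By the envelope theorem,
\[
g'(t)=\Phi(t-u(t))=u(t)\,\phi(t-u(t)),
\]
which increases strictly from $0$ to $1$. Hence $t(p)$ is the unique solution of
\begin{equation}\label{eq:foc}
p\,g'(t)=(1-p)\,g'(-t).
\end{equation}

Set $\mu_1=u(t)$ and $\mu_0=-u(-t)$. Part (a) is then the definition of $g(\pm t)$. Equation \eqref{eq:foc} reads $p\mu_1\phi(t-\mu_1)+(1-p)\mu_0\phi(t-\mu_0)=0$. So the posterior mean, which is increasing, vanishes at $W=t$. This is (b).

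For (c), we have $1/2<u(|t|)\le d\le|t|+2$ and $|\psi(t)|\le g(|t|)\le u(|t|)$. When $\min(p,1-p)\ge1/n$, \eqref{eq:foc} gives $\Phi(-|t|)\ge g'(-|t|)\ge g'(0)/n$, so $|t|\le C\sqrt{\log n}$. Finally, if $p<1/n$, then $H(p)\le p\,g(T)+g(-T)\le(T+2)/n$. The case $p>1-1/n$ is symmetric.
\end{proof}

The test $\mathbf 1\{X_i>\theta+\sigma_it\}$ has $\alpha_i=\sigma_ig(t)$ and $\beta_i=\sigma_ig(-t)$. With Lemma~\ref{lem:two}, this shows that $h_i(p,\theta)=\sigma_iH(p)$ for every $\theta$. The supremum in \eqref{eq:D} is therefore reached at $y=0$, and
\begin{equation}\label{eq:DG}
D_n=\max_{p\in\PP}\sum_{i=1}^n\sigma_iH(p_i).
\end{equation}

\subsection{The handicapped linear program}

For a vector of \emph{handicaps} $t\in\mathbb R^n$, let $\pi^t$ maximize $\sum_i(X_i-\sigma_it_i)z_i$ over $z\in\PP$. The maximizer is almost surely unique. The plug-in rule is $\pi^0$. Define
\[
U(t)=\max_{p\in\PP}\sum_i\sigma_i\big[p_i\,g(t_i)+(1-p_i)\,g(-t_i)\big].
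\]

The shadow prices of this LP depend on all the data. However, apart from at most $m$ marginal units, each unit faces one of two prices that can be computed without its own estimate. The argument is akin to the use of support constraints by Calafiore and Campi (2005).

\begin{proposition}[Regret of a handicapped rule]\label{prop:upper}
For all $t$ and $\tau$,
\[
\OPT(\tau)-\E[\tau\cdot\pi^t]\le U(t)+m\bar\sigma\big(\|t\|_\infty+\sqrt{2\log2n}\big).
\]
\end{proposition}

\begin{proof}
Write $Y_i=X_i-\sigma_it_i=\tau_i+\sigma_i(Z_i-t_i)$, with $Z_i$ standard normal. Let $\hat y$ be the least-norm minimizer of $\Lambda_Y$ on $\mathbb R^m_+$, and put $\hat\theta_i=\theta_i(\hat y)$. Let $p$ attain $\OPT(\tau)$. By (F1), $\hat\theta\cdot(p-\pi^t)=\hat y\cdot(Ap-b)\le0$, so
\begin{equation}\label{eq:split}
\tau\cdot(p-\pi^t)\le\sum_i(\tau_i-\hat\theta_i)(p_i-\pi_i^t).
\end{equation}

\noindent\textit{Step 1: Leave-one-out prices.}
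For $j\in\{0,1\}$, form $\Lambda^{i,j}$ from $\Lambda_Y$ by replacing the term $(Y_i-\theta_i(y))^+$ with $-j\theta_i(y)$. Let $y^{i,j}$ be its least-norm minimizer on $\mathbb R^m_+$, or $0$ if it has none. Put $\theta_i^j=\theta_i(y^{i,j})$. These prices are independent of $Y_i$.

If $Y_i<\hat\theta_i$, then $\Lambda^{i,0}=\Lambda_Y$ near $\hat y$. So $\hat y$ is a local minimizer of the convex function $\Lambda^{i,0}$, hence a global one. The two convex sets of minimizers agree near $\hat y$, so $\hat y$ has least norm in both. Thus $\hat\theta_i=\theta_i^0$. If $Y_i>\hat\theta_i$, then $\Lambda^{i,1}=\Lambda_Y-Y_i$ near $\hat y$, and in the same way $\hat\theta_i=\theta_i^1$.

\medskip\noindent\textit{Step 2: Bounding the summands.}
By Step 1 and (F1), the $i$th term of \eqref{eq:split} is at most
\[
p_i(\tau_i-\theta_i^0)^+\mathbf 1\{Y_i<\theta_i^0\}
+(1-p_i)(\theta_i^1-\tau_i)^+\mathbf 1\{Y_i>\theta_i^1\}
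+|\tau_i-Y_i|\,\mathbf 1\{Y_i=\hat\theta_i\}.
\]
Condition on the other estimates and put $u=(\tau_i-\theta_i^0)/\sigma_i$. The first part has conditional mean $p_i\sigma_iu^+\Phi(t_i-u)\le p_i\sigma_ig(t_i)$. Likewise the second has mean at most $(1-p_i)\sigma_ig(-t_i)$. Summed over $i$, they contribute at most $U(t)$.

For any set $I$ of $m+1$ indices, the vectors $(\theta_i(y))_{i\in I}$ lie in a proper subspace, which $Y_I$ avoids almost surely. Hence at most $m$ indices have $Y_i=\hat\theta_i$. They contribute at most $m\bar\sigma(\|t\|_\infty+\E\max_i|Z_i|)$, and $\E\max_i|Z_i|\le\sqrt{2\log2n}$.
\end{proof}

We now minimize $U$ over $[-T,T]^n$. By (F1), $U(t)=\min_{v\ge0}\Psi(t,v)$, where
\[
\Psi(t,v)=v\cdot b+\sum_i\max\big\{\sigma_ig(-t_i),\ \sigma_ig(t_i)-\theta_i(v)\big\}
\]
is jointly convex. For fixed $v$, the first entry of each maximum decreases in $t_i$ and the second increases. The best $t_i$ equates them as nearly as possible. This gives the following procedure.

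\begin{algorithm}[Handicapped LP]\label{alg}\leavevmode
\begin{enumerate}
\item \emph{Handicap schedule.} For $v\ge0$, let $t_i(v)$ be $\psi^{-1}(\theta_i(v)/\sigma_i)$, truncated to $[-T,T]$.
\item \emph{Oracle prices.} Before seeing the estimates, find $v^*\ge0$ minimizing the convex function $v\mapsto\Psi(t(v),v)$ of $m$ variables. Set $t^*=t(v^*)$.
\item \emph{Allocation.} Output the $z\in\PP$ that maximizes $\sum_i(X_i-\sigma_it_i^*)z_i$.
\end{enumerate}
\end{algorithm}

\subsection{A nearly least favorable prior}

Independent two-point priors can lose order $\sqrt n$, because the set of good units may violate the constraints by that much. We therefore condition on this set being almost feasible. The next lemma shows that the conditioning event has polynomially large probability for every constraint matrix. Its proof uses logistic random weights, which Barvinok and Samorodnitsky (2007) applied to counting.

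\begin{lemma}[Independent draws are often almost feasible]\label{lem:event}
Let $1\le|J|\le n$ and $p\in[1/n,1-1/n]^J$, and let $\Gamma$ be a $k\times|J|$ matrix with $k\ge1$. Put $\Pi=\{z\in[0,1]^J:\Gamma z=\Gamma p\}$. Let $\mathcal E$ be the set of $s\in\{0,1\}^J$ that agree with some point of $\Pi$ in all but at most $k$ coordinates. If $P$ is the law of independent $\mathrm{Bernoulli}(p_i)$ variables, then $P(\mathcal E)\ge n^{-Ck}$.
\end{lemma}

\begin{proof}
Let $\xi_i$ be $\logit p_i$ plus an independent standard logistic variable, and put $\ell=\log(4n^2)$. Since $|\logit p_i|\le\log n$, the event $\max_i|\xi_i|<\ell$ has probability at least $1/2$. Suppose it occurs.

Let $z$ be a vertex of $\Pi$ maximizing $\xi\cdot z$. By (F1) there is $\theta=\Gamma^\top y$ with $z_i=1$ when $\xi_i>\theta_i$ and $z_i=0$ when $\xi_i<\theta_i$. Round $z$ down to obtain $s\in\mathcal E$. Truncate each $\theta_i$ to $[-\ell,\ell]$ to obtain $\bar\theta_i$, and round $\bar\theta_i$ down to a multiple $r_i$ of $1/n$. Then
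\begin{equation}\label{eq:consistent}
\xi_i\ge r_i\ \text{ if }s_i=1,\qquad \xi_i\le r_i+1/n\ \text{ if }s_i=0 .
\end{equation}
If $\theta_i>\ell$ then $z_i=0$, and if $\theta_i<-\ell$ then $z_i=1$. So $(\theta_i-\bar\theta_i)(z_i-p_i)\le0$ for every $i$. As $\theta\cdot(z-p)=0$, we get $\bar\theta\cdot(z-p)\ge0$. Hence
\begin{equation}\label{eq:tilt}
r\cdot(s-p)\ge-k\ell-1 .
\end{equation}
By (F2), $r$ belongs to a deterministic set of at most $n^{Ck}$ vectors.

Now fix a pair $(r,s)$ satisfying \eqref{eq:tilt}. The logarithm of the logistic distribution function is $1$-Lipschitz, so the shifts by $1/n$ raise the probability of \eqref{eq:consistent} by a factor of at most $e$. Also $\Pr(\xi_i\ge r_i)=p_ie^{-r_i}/(1-p_i+p_ie^{-r_i})$. By Jensen's inequality, \eqref{eq:consistent} therefore has probability at most
\[
e\,P(s)\,\frac{e^{-r\cdot s}}{\E_Pe^{-r\cdot S}}\le e\,P(s)\,e^{-r\cdot(s-p)}\le e^{k\ell+2}P(s).
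\]
A union bound over $r$ and $s\in\mathcal E$ gives $1/2\le n^{Ck}e^{k\ell+2}P(\mathcal E)$.
\end{proof}

Conditioning makes the units dependent, and the planner can exploit the dependence. Pinsker's inequality would bound her gain by the square root of the information she acquires, which again leads to $\sqrt n$. For Gaussian data the gain is in fact linear in that information. Below, $\kl(a,a')$ is the Kullback--Leibler divergence of $\mathrm{Bernoulli}(a)$ from $\mathrm{Bernoulli}(a')$.

\begin{lemma}[Value of side information]\label{lem:info}
In the setting of Lemma~\ref{lem:two}, let $\E_q$ denote expectation when $S\sim\mathrm{Bernoulli}(q)$, and let $\eta_q(W)=\E_q[S\mid W]$. For every $q\in[0,1]$ and every test $\delta$,
\[
\E_q\big[\mu_S(\delta(W)-\delta^\circ)\big]\le5d\;\E_q\kl\big(\eta_q(W),\eta_p(W)\big).
\]
\end{lemma}

\begin{proof}
Put $\zeta=|\logit q-\logit p|\in[0,\infty]$. We have
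\[
\logit\eta_q(w)=\logit q+d\big(w-(\mu_0+\mu_1)/2\big).
\]
So the posterior means $\mu_0+d\eta_q$ and $\mu_0+d\eta_p$ have opposite signs only on an interval $I$ of length $\zeta/d$. Off $I$, the test $\delta^\circ$ is optimal under $q$, by Lemma~\ref{lem:two}(b). On $I$, $|\mu_0+d\eta_q|\le d|\eta_q-\eta_p|$. If $f_q$ denotes the density of $W$ under $q$, the left side of the claim is thus at most $d\int_I|\eta_q-\eta_p|f_q$.

Direct computation gives $|\eta_q-\eta_p|f_q=|q-p|\,f_0f_1/f_p$. Let $\kappa$ be the probability density proportional to $f_0f_1/f_p$. Then
\[
(\log\kappa)''=-1-d^2\eta_p(1-\eta_p)\ge-(1+d^2/4).
\]
Expanding $\log\kappa$ around its mode and integrating gives $\max\kappa\le\sqrt{(1+d^2/4)/(2\pi)}$. This is at most $d$, because $d\ge1/2$. Hence $\int_I\kappa\le\min(1,\zeta)$, and the left side is at most
\[
d\,\min(1,\zeta)\;\E_q|\eta_q-\eta_p| .
\]

It remains to compare with the divergence. Suppose the logits of $a$ and $a'$ differ by $\zeta$. Then $\zeta=\zeta_1+\zeta_2$, where $\zeta_1=|\log(a/a')|$ and $\zeta_2=|\log((1-a)/(1-a'))|$. The Hellinger bound gives
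\begin{align*}
\kl(a,a')&\ge(\sqrt a-\sqrt{a'})^2+(\sqrt{1-a}-\sqrt{1-a'})^2\\
&=|a-a'|\big(\tanh(\zeta_1/4)+\tanh(\zeta_2/4)\big)\\
&\ge|a-a'|\tanh(\zeta/4)\ \ge\ |a-a'|\min(1,\zeta)/5 .
\end{align*}
Apply this with $a=\eta_q(W)$ and $a'=\eta_p(W)$.
\end{proof}

\subsection{The minimax theorem}

\begin{theorem}[Minimax regret for Gaussian estimates]\label{thm:gauss}
Let $D_n=\max_{p\in\PP}\sum_i\sigma_iH(p_i)$. For every constraint system and all standard errors,
\[
D_n-Cm\bar\sigma\log^{3/2}n\ \le\ R_n\ \le\ D_n+Cm\bar\sigma\sqrt{\log n}.
\]
The worst-case regret of Algorithm~\ref{alg} satisfies the upper bound. The lower bound holds even if effects are restricted to $|\tau_i|\le C\sigma_i\sqrt{\log n}$.
\end{theorem}

\begin{proof}
\textit{Step 1: Upper bound.}
Truncating $t$ to $[-T,T]$ raises $p\,g(t)+(1-p)\,g(-t)$ by at most $g(-T)\le1/n$. By (F4),
\[
U(t^*)=\max_{p\in\PP}\sum_i\sigma_i\min_{|t|\le T}\big[p_ig(t)+(1-p_i)g(-t)\big]\le D_n+\bar\sigma .
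\]
Now apply Proposition~\ref{prop:upper}.

\medskip\noindent\textit{Step 2: The prior.}
Let $p$ attain \eqref{eq:DG}, and let $J=\{i:1/n\le p_i\le1-1/n\}$. By Lemma~\ref{lem:two}, units outside $J$ contribute at most $\bar\sigma(T+2)$ to $D_n$. We may therefore assume $J\ne\emptyset$. Set $\tau_i=0$ for $i\notin J$. From now on, sums run over $J$.

For $i\in J$, take $t_i,\mu_{i,0},\mu_{i,1},d_i,\delta_i^\circ$ from Lemma~\ref{lem:two} applied to $p_i$. Put $\bar d=\max_id_i\le C\sqrt{\log n}$. Let $\Gamma$ consist of the rows of $A$ restricted to $J$, together with the row $(\sigma_i\psi(t_i))_{i\in J}$. Take $P$ and $\mathcal E$ from Lemma~\ref{lem:event}, with $k=m+1$. Draw $S$ from $Q=P(\cdot\mid\mathcal E)$, and set $\tau_i=\sigma_i\mu_{i,S_i}$ and $W_i=X_i/\sigma_i$. For any rule $\pi$,
\begin{equation}\label{eq:three}
\OPT(\tau)-\tau\cdot\pi=\big[\OPT(\tau)-\tau\cdot S\big]+\tau\cdot(S-\delta^\circ)-\tau\cdot(\pi-\delta^\circ).
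\end{equation}

\medskip\noindent\textit{Step 3: The first two terms.}
The vector $S$ agrees with some $z\in\Pi$ outside at most $m+1$ coordinates. Extended by $z_i=p_i$ off $J$, this $z$ lies in $\PP$. So the first term of \eqref{eq:three} is at least $-(m+1)\bar\sigma\bar d$. By Lemma~\ref{lem:two}(a), Lemma~\ref{lem:two}(c) and the last row of $\Gamma$,
\[
\E[\tau\cdot(S-\delta^\circ)\mid S]=\sum_i\sigma_i\big[g(-t_i)+\psi(t_i)S_i\big]\ge\sum_i\sigma_iH(p_i)-(m+1)\bar\sigma\bar d .
\]

\medskip\noindent\textit{Step 4: The planner's gain from dependence.}
Let $q_i=Q(S_i=1\mid W_{-i})$. Given $S_i$, the observation $W_i$ is independent of $W_{-i}$, so $Q(S_i=1\mid W)=\eta_{q_i}(W_i)$. Condition on $W_{-i}$, on the data outside $J$, and on any randomization. Then $\pi_i$ is a test based on $W_i$, and Lemma~\ref{lem:info} gives
\[
\E[\tau\cdot(\pi-\delta^\circ)]\le5\bar\sigma\bar d\sum_i\E\kl\big(Q(S_i=1\mid W),\,P(S_i=1\mid W_i)\big).
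\]
Under $P$, the law of $S$ given $W$ is a product. Divergence from a product measure is at least the sum of the marginal divergences, as in Csisz\'ar (1984). By this fact and the chain rule, the last sum is at most
\[
\E\,\mathrm{KL}(Q_{S\mid W}\,\|\,P_{S\mid W})\le\mathrm{KL}(Q_{S,W}\,\|\,P_{S,W})=\log\frac1{P(\mathcal E)}\le Cm\log n .
\]
Taking expectations in \eqref{eq:three}, every rule has average regret at least $D_n-Cm\bar\sigma\log^{3/2}n$ under this prior.
\end{proof}

\begin{remark}[Economic interpretation of the two sets of prices]
Under a budget and a coverage floor, and apart from truncation and two marginal units, Algorithm~\ref{alg} treats unit $i$ when
\[
X_i>\hat\lambda c_i-\hat\nu+\sigma_i\,\psi^{-1}\!\Big(\frac{\lambda^*c_i-\nu^*}{\sigma_i}\Big).
\]
The planner's prices $(\hat\lambda,\hat\nu)$ adjust to the data and enforce the constraints, as in the affine rule. The oracle's prices $(\lambda^*,\nu^*)=v^*$ are fixed in advance. A tight budget limits how many expensive units the oracle could have funded, and so limits the regret from overlooking them. Such units must meet a higher standard of evidence. Units with $\lambda^*c_i<\nu^*$ help the oracle meet the floor, and they receive the benefit of the doubt.
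\end{remark}

\begin{remark}[The factor $m$ is needed]
Let $\sigma_i=1$ and require exactly one treatment in each of $m/2$ disjoint pairs. Then $D_n=ng(0)$. Choosing the larger estimate in a pair has worst-case regret $\sqrt2\,g(0)$, and the sign rule has worst-case regret $g(0)$ on each remaining unit. So $R_n\le D_n-(1-2^{-1/2})g(0)\,m$. The error in Theorem~\ref{thm:gauss} is therefore optimal up to logarithmic factors.
\end{remark}

\subsection{Comparison with the plug-in rule}

With equal costs and integer bounds, the rank-and-cut rule of Cerulli (2026) solves the plug-in problem exactly. Even then it need not be minimax.

\begin{corollary}[Identical units]\label{cor}
Let $\sigma_i=\sigma$, and require $\rho n\le\sum_iz_i\le\bar\rho n$ for fixed $0\le\rho\le\bar\rho\le1$. Let $p^*$ be the point of $[\rho,\bar\rho]$ nearest to $1/2$, and assume $0<p^*<1$. Then
\[
R_n=n\sigma H(p^*)+O(\sigma\log^{3/2}n),
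\]
and the common handicap $t(p^*)$ attains this value. If $\bar\rho<1/2$, the plug-in rule has worst-case regret at least
\[
n\sigma\big[(\bar\rho-\rho)\,\Phi^{-1}(1-\bar\rho)-o(1)\big].
\]
\end{corollary}

\begin{proof}
Concavity and symmetry of $H$ give $D_n=n\sigma H(p^*)$. By \eqref{eq:foc}, $t(p^*)$ has the sign of $1/2-p^*$. For this common handicap, the maximum defining $U$ is therefore reached at total mass $np^*$, and $U=D_n$. Theorem~\ref{thm:gauss} and Proposition~\ref{prop:upper} give the first claims.

For the last claim, set every $\tau_i=-\sigma\Phi^{-1}(1-\bar\rho)<0$. The oracle treats mass $\rho n$. By the law of large numbers, a fraction $\bar\rho+o(1)$ of the estimates are positive, so the plug-in rule treats expected mass $(\bar\rho-o(1))n$.
\end{proof}

For $\rho=0$ and $\bar\rho=1/30$, we find $t(p^*)\approx1.65$ and $H(p^*)\approx0.0358$. The plug-in bound is about $0.0611$, which is $1.7$ times as large. Tetenov (2012) rationalizes the 5\% test by weighting one type of regret about a hundred times more than the other. Here the same test arises from ordinary regret and scarce funds.

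\section{Unknown costs}

We now let the state of unit $i$ also determine its column $a_i=a_i(\omega_i)$, so that $\PP$ and $\OPT$ depend on the state. Costs and effects may be related arbitrarily within a unit.

\begin{assumption}[Fallback and pilot]\label{ass:pilot}
In every state, $|\tau_i|\le1$ and $a_i\in[-1,1]^m$, and $\|b\|_\infty\le n$. There are known $z^\circ\in[0,1]^n$ and $\gamma\in(0,1]$ with $Az^\circ\le b-\gamma n\mathbf 1$ in every state. A pilot draws $n_0\in\{1,\dots,n\}$ units uniformly with replacement. A draw of unit $i$ yields a measurement in $[-1,1]^m$ with mean $a_i$ and a law depending only on $\omega_i$. In each state, the draws and their measurements are independent across draws and independent of $X$.
\end{assumption}

Let $\tilde R_n$ be the minimax regret over rules with values in $[0,1]^n$ that use $X$ and the pilot, and satisfy $A\pi\le b$ with probability at least $1-1/n$ in every state. Put $\mathcal Y=\{y\ge0:\|y\|_1\le1/\gamma\}$ and
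\begin{align*}
\tilde h_i(y,v)&=\inf_\delta\sup_{\omega_i}\big\{(\tau_i-v\cdot a_i)^+-(\tau_i-y\cdot a_i)\,\E_{\omega_i}\delta(X_i)\big\},\\
\tilde D_n&=\sup_{y\in\mathcal Y}\inf_{v\in\mathcal Y}\Big\{(v-y)\cdot b+\sum_i\tilde h_i(y,v)\Big\}.
\end{align*}

\begin{theorem}[Minimax regret with unknown costs]\label{thm:cost}
Under Assumption~\ref{ass:pilot}, there is a constant $C'$ depending only on $m$ and $\gamma$ such that
\[
|\tilde R_n-\tilde D_n|\le C'\big(n_0+n\sqrt{\log(n)/n_0}\big).
\]
For $n_0=\lceil n^{2/3}\rceil$, the per-capita error is $O(n^{-1/3}\sqrt{\log n})$.
\end{theorem}

\begin{proof}
In every state, $\Lambda_\tau(v)\ge\tau\cdot z^\circ+\gamma n\|v\|_1$ and $\OPT\le\tau\cdot z^\circ+n$. Hence $\OPT=\min_{v\in\mathcal Y}\Lambda_\tau(v)$. Fix a $1/n$-net $\mathcal N$ of $\mathcal Y$ in the $\ell_1$ norm, with at most $C'n^m$ points.

\medskip\noindent\textit{Step 1: Tests and estimated excess demand.}
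For $y\in\mathcal N$, choose $v$ and tests that come within $1$ in total of the infima in $\tilde D_n$. Let $z^y$ be their decisions. Since $\OPT\le\Lambda_\tau(v)$, we have $\E L(z^y,y)\ge\OPT-\tilde D_n-1$ in every state.

If the pilot draws units $i_j$ with measurements $\tilde a_j$, put $\hat e_y=(n/n_0)\sum_j\tilde a_jz^y_{i_j}-b$. Let $\varepsilon=C'n\sqrt{\log(n)/n_0}$. By Hoeffding's inequality, with probability at least $1-1/n$, all $y\in\mathcal N$ satisfy
\begin{equation}\label{eq:good}
L(z^y,y)\ge\OPT-\tilde D_n-\varepsilon,\qquad\|\hat e_y-(Az^y-b)\|_\infty\le\varepsilon .
\end{equation}

\medskip\noindent\textit{Step 2: Mixing.}
Since $\|\hat e_y\|_\infty\le2n$, every $v\in\mathcal Y$ has a net point $y$ with $(v-y)\cdot\hat e_y\le2$. By (F4) there is a probability vector $w$ on $\mathcal N$ with $\sum_yw_y(v-y)\cdot\hat e_y\le2$ for all $v\in\mathcal Y$. Let $\bar z=\sum_yw_yz^y$, and let $\Delta$ be the positive part of the largest coordinate of $\sum_yw_y\hat e_y$. Maximizing over $v$ gives $\sum_yw_y\,y\cdot\hat e_y\ge\Delta/\gamma-2$. On the event \eqref{eq:good},
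\[
\tau\cdot\bar z=\sum_yw_y\big[L(z^y,y)+y\cdot(Az^y-b)\big]\ge\OPT-\tilde D_n-\varepsilon-2+\frac{\Delta-\varepsilon}{\gamma}.
\]
Output $\pi=(1-\chi)\bar z+\chi z^\circ$, where $\chi=\min\{1,(\Delta+\varepsilon)/(\gamma n)\}$. On the same event $A\bar z-b\le(\Delta+\varepsilon)\mathbf 1$, so $\pi$ is feasible. Mixing costs at most $n\chi\le(\Delta+\varepsilon)/\gamma$, and $\Delta$ cancels. Off the event the regret is at most $n$. As $|\tilde D_n|\le C'n$, this proves the upper bound.

\medskip\noindent\textit{Step 3: Lower bound.}
Fix $y\in\mathcal Y$. For a finitely supported prior $G_i$, let $B_i(G_i)=\max_\delta\E_{G_i}[(\tau_i-y\cdot a_i)\delta(X_i)]\ge0$. Define
\[
F(v,G)=(v-y)\cdot b+\sum_i\big[\E_{G_i}(\tau_i-v\cdot a_i)^+-B_i(G_i)\big].
\]
As in Step 4 of Theorem~\ref{thm:general}, (F4) shows that the supremum of the $i$th bracket over $G_i$ is $\tilde h_i(y,v)$. The function $F$ is convex and continuous in $v$, and concave in $G=(G_i)$. By (F4) again, some $G$ satisfies
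\[
\min_{v\in\mathcal Y}F(v,G)\ge\inf_{v\in\mathcal Y}\Big\{(v-y)\cdot b+\sum_i\tilde h_i(y,v)\Big\}-1 .
\]

Draw the states independently from the $G_i$. Applying (F3) on $\mathcal N$ gives $\E\,\OPT\ge\min_{v\in\mathcal Y}\E\Lambda_\tau(v)-C'\sqrt{n\log n}$. Any permitted rule has $\E[y\cdot(A\pi-b)]\le2/\gamma$. Condition on the set of piloted units. For any other unit $i$, all data except $X_i$ are independent of $(\omega_i,X_i)$, so $\E[(\tau_i-y\cdot a_i)\pi_i]\le B_i(G_i)$. Each piloted unit contributes at most $1+1/\gamma$. Therefore
\[
\E[\tau\cdot\pi]\le y\cdot b+\sum_iB_i(G_i)+C'n_0 .
\]
The average regret is at least $\min_vF(v,G)-C'(n_0+\sqrt{n\log n})$. Take the supremum over $y$.
\end{proof}

This is consistent with the impossibility result of Sun (2026), because the planner here may mix allocations and knows a strictly feasible fallback.

\section{Conclusion}

Budget and coverage constraints tie all treatment decisions together, yet the minimax regret is governed by one-unit testing problems and two sets of shadow prices. For Gaussian estimates it has a closed form, accurate to a power of $\log n$ in total welfare. A rule attains it by shifting each estimate and then solving the usual LP. For bounded effects under a budget and a floor, Lemma~\ref{lem:round} carries the known-cost results over to indivisible units.

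The results have two limits. They assume independent evidence and no restrictions across units, so they do not cover effects that vary smoothly with covariates. They also concern the worst case, and other rules with the same guarantee may do better in favorable states.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R. and Goodman, L. A. (1952). Impartial decision rules and sufficient statistics. \emph{Annals of Mathematical Statistics}, 23.

Barvinok, A. and Samorodnitsky, A. (2007). Random weighting, asymptotic counting, and inverse isoperimetry. \emph{Israel Journal of Mathematics}, 158.

Bhattacharya, D. and Dupas, P. (2012). Inferring welfare maximizing treatment assignment under budget constraints. \emph{Journal of Econometrics}, 167.

Calafiore, G. and Campi, M. C. (2005). Uncertain convex programs: randomized solutions and confidence levels. \emph{Mathematical Programming}, 102.

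Caprara, A., Kellerer, H., Pferschy, U. and Pisinger, D. (2000). Approximation algorithms for knapsack problems with cardinality constraints. \emph{European Journal of Operational Research}, 123.

Cerulli, G. (2026). Optimal policy learning under budget and coverage constraints. arXiv:2605.12235.

Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862.

Chernozhukov, V., Lee, S., Rosen, A. M. and Sun, L. (2025). Policy learning with confidence. Preprint.

Csisz\'ar, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. \emph{Annals of Probability}, 12.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39.

Foster, D. P. and Hart, S. (2021). Forecast hedging and calibration. \emph{Journal of Political Economy}, 129.

Gu, J. and Koenker, R. (2023). Invidious comparisons: ranking and selection as compound decisions. \emph{Econometrica}, 91.

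Guggenberger, P. and Huang, J. (2025). On the numerical approximation of minimax regret rules via fictitious play. arXiv:2503.10932.

Gupta, V. and Rusmevichientong, P. (2021). Small-data, large-scale linear optimization with uncertain objectives. \emph{Management Science}, 67.

Hirano, K. and Porter, J. R. (2009). Asymptotics for statistical treatment rules. \emph{Econometrica}, 77.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica}, 72.

Mastin, A., Jaillet, P. and Chin, S. (2015). Randomized minmax regret for combinatorial optimization under uncertainty. \emph{Proceedings of ISAAC}.

Moon, S. (2025). Optimal policy choices under uncertainty. arXiv:2503.03910.

Stoye, J. (2009). Minimax regret treatment choice with finite samples. \emph{Journal of Econometrics}, 151.

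Sun, L. (2026). Empirical welfare maximization with constraints. \emph{Journal of Econometrics}.

Sunada, K. and Izumi, K. (2025). Optimal treatment assignment rules under capacity constraints. arXiv:2506.12225.

Tetenov, A. (2012). Statistical treatment choice based on asymmetric minimax regret criteria. \emph{Journal of Econometrics}, 166.

Yata, K. (2021). Optimal decision rules under partial identification. arXiv:2111.04926.
\par}

\section*{Appendix. A numerical illustration of the handicapped rule}

Take the setting of Corollary~\ref{cor} with $\sigma=1$, no floor, and funds for a share $p<1/2$ of the units. The rule funds units whose estimates exceed $t$, in decreasing order, until the money runs out. For each $t$, equation \eqref{eq:foc} gives the share $p=g'(-t)/(g'(t)+g'(-t))$ at which that cutoff is optimal. The last two columns are limiting per-capita regrets, and all entries are rounded.

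\begin{center}
\begin{tabular}{cccccc}
\toprule
Cutoff $t$ & $g(t)$ & $g(-t)$ & Share $p$ & Minimax $H(p)$ & Plug-in, at least\\
\midrule
0.5 & 0.310 & 0.0814 & 0.282 & 0.146 & 0.163\\
1 & 0.507 & 0.0334 & 0.127 & 0.094 & 0.145\\
1.645 & 0.837 & 0.0082 & 0.033 & 0.036 & 0.061\\
2 & 1.051 & 0.0033 & 0.014 & 0.018 & 0.031\\
\bottomrule
\end{tabular}
\end{center}

\noindent
By symmetry, the same regrets apply with a coverage floor of $1-p$ and no budget. The cutoff is then $-t$: a unit is left out only if there is sufficient evidence of harm.

\end{document}
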